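\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OP}{\mathcal{O}_{\P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IVt}{\widetilde{IV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Volatility estimation under one-sided errors:\\ a short proof of the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bibinger, Jirak and Rei\ss{} showed that the integrated squared volatility of a semi-martingale can be estimated at rate $n^{-1/3}$ from Poisson points above its graph. We give a short proof for the same estimator, without hitting times or estimates for Brownian areas. The lowest point is represented as a filling level above the path. This shows that the moment function behind the estimator is invertible for every value of the bin-width constant, which previously had to be large. The truncated estimator needs a threshold strictly above the squared volatility: with equality its rate can drop to $n^{-1/6}$. A proof of the matching lower bound is included.
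\end{abstract}

\section{Introduction}\label{sec:intro}

Let $W$ be a standard Brownian motion on a filtered probability space $(\Omega,\F,(\F_t),\P)$, and let
\begin{equation}\label{ito}
X_t=X_0+\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1].
\end{equation}
Jumps are added in Section \ref{sec:rate}. The path of $X$ is hidden. Given $X$, the data $(T_j,\mathcal Y_j)$ form a Poisson point process (PPP) on $[0,1]\times\R$ with intensity $n\lambda\mathbf 1(y\ge X_t)$, where $\lambda>0$ is fixed. One may think of ask quotes above an efficient log-price. The target is $IV=\int_0^1\sigma_t^2\,dt$. We realise the data as
\begin{equation}\label{model}
\mathcal Y_j=X_{T_j}+\eps_j,
\end{equation}
where $(T_j,\eps_j)$ is a PPP of intensity $n\lambda$ on $[0,1]\times[0,\infty)$, independent of $\F_1$. Different boundaries can then be compared under the same noise.

Bibinger, Jirak and Rei\ss{} \cite{BJR} introduced this model. They average squared differences of local minima and invert a moment function $\Psi$, for which no closed form is known. Their main result, Theorem 3.5 in \cite{BJR}, gives the rate $n^{-1/3}$, and their Theorem 4.1 shows that this rate is optimal. Most of the proof of the main result goes into two tasks: approximating the survival function of a local minimum under stochastic volatility, and showing that $\Psi$ is invertible when the bin-width constant $\KK$ is large.

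We replace the first task by the remark that a minimum moves by no more than the path does. For the second, we write the minimum as the level reached when an exponential amount of water is poured onto the path. Concavity of this level and the Gaussian Poincar\'e inequality give $\Psi'>1/8$ for every $\KK>0$. In \cite{BJR}, invertibility for smaller $\KK$ was supported only numerically. A single Taylor inequality then gives the rate.

From \cite{BJR} we keep the estimator, the expression of $\Psi$ as a variance, the idea of linearising on blocks with martingale errors, and the construction behind the lower bound. None of its results is used without proof. Later work treats spot volatility \cite{Bib} and jump tests \cite{BHR} with longer bins, for which the moment function is asymptotically linear, and other noise tails \cite{BGJ}. We know of no other proof of the main result of \cite{BJR}. We claim no priority for freezing the volatility along the path. That device is standard for range statistics, see \cite{CP,BLL}, and to our recollection \cite{Bib} applies it to local minima. Mean-square regularity conditions on $\sigma$ like ours appear in \cite{BHR}. Nonlinear functions of block estimators without noise are studied in \cite{JR}.

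Section \ref{sec:est} defines the estimator. Sections \ref{sec:rate} and \ref{sec:lower} state the upper and lower bounds, and Section \ref{sec:disc} compares the argument with that of \cite{BJR}. The Appendix contains the remaining proofs.

\section{Estimation from local minima}\label{sec:est}

Fix $\KK>0$ and put
\begin{equation}\label{tuning}
h=\KK^{2/3}(n\lambda)^{-2/3},\qquad r\asymp n^{-1/3},\qquad q=\frac1{2r},\qquad \Delta=\frac hr=2qh .
\end{equation}
Thus $h^{1/2}$, $q^{-1}$ and $\Delta$ are all of order $n^{-1/3}$. As in \cite{BJR}, we take $q$ and $\Delta^{-1}$ to be integers. The local minima and their rescaled differences are\footnote{We number the bins from $1$. In \cite{BJR} they are numbered from $0$, so that the last summand of the estimator formally involves a bin beyond time $1$.}
\[
m_i=\min\{\mathcal Y_j:\ (i-1)h\le T_j<ih\},\qquad D_k=h^{-1/2}(m_{2k}-m_{2k-1}).
\]
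With $t_k=2kh$, the statistic $D_k$ uses only the data in $[t_{k-1},t_k)$. It does not change when a constant is added to $X$ on this interval. For constant $\sigma\ge0$ define
\[
\Psi(\sigma^2)=\E[D_1^2]\qquad\text{under }X=\sigma W .
\]
By Propositions \ref{prop:level} and \ref{prop:psi} below, $\Psi$ does not depend on $n$ and is an increasing bijection from $[0,\infty)$ onto $[\Psi(0),\infty)$. Let $g=\Psi^{-1}$, extended by $0$ on $[0,\Psi(0))$. Any other bounded measurable extension would only change constants in the proofs.

Let $s_l=l\Delta$. The block $I_l=[s_{l-1},s_l)$ carries the $q$ differences with indices in $\mathcal I_l=\{(l-1)q+1,\dots,lq\}$. Set
\[
S_l=\frac1q\sum_{k\in\mathcal I_l}D_k^2,\qquad \hat\sigma_t^2=g(S_l)\quad\text{for }t\in I_l .
\]
The estimator (2.7) of \cite{BJR} and its version truncated at $\tau>0$ are
\begin{equation}\label{estimator}
\IVt_n=\int_0^1\hat\sigma_t^2\,dt,\qquad \IVt_{n,\tau}=\int_0^1(\hat\sigma_t^2\wedge\tau)\,dt .
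\end{equation}

\section{The rate of convergence}\label{sec:rate}

We first describe the law of a local minimum. For $f\in C[0,1]$ and $z>0$, define the \emph{filling level} $\rho(f,z)$ by
\[
\int_0^1\big(\rho(f,z)-f(t)\big)_+\,dt=z .
\]
The map $x\mapsto\int_0^1(x-f(t))_+\,dt$ is a convex increasing bijection from $(\min f,\infty)$ onto $(0,\infty)$. Hence $\rho(f,\cdot)$ is well defined, strictly increasing and concave. Directly from the definition, for $u\in C[0,1]$ and $c>0$,
\begin{equation}\label{rho}
\min u\le\rho(f+u,z)-\rho(f,z)\le\max u,\qquad \rho(cf,cz)=c\rho(f,z),\qquad\rho(0,z)=z .
\end{equation}

\begin{prop}\label{prop:level}
Let $B$ be a standard Brownian motion on $[0,1]$ and let $\xi\sim\mathrm{Exp}(1)$ be independent of $B$. Then
\[
\Psi(\sigma^2)=2\Var(R_\sigma),\qquad\text{where } R_\sigma=\rho(\sigma B,\xi/\KK).
\]
\end{prop}

\begin{proof}
Subtract $X_h$ from $m_1$ and $m_2$, divide times by $h$ and heights by $h^{1/2}$, and run time backwards on the first bin. This shows that $D_1$ is the difference of two independent copies of $R$, the lowest height of a PPP of intensity $n\lambda h^{3/2}=\KK$ above $\sigma B$. For every $x\in\R$,
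\[
\P(R>x\mid B)=\exp\Big(-\KK\int_0^1(x-\sigma B_t)_+\,dt\Big)=\P(R_\sigma>x\mid B).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:psi}
For every $\KK>0$, the function $\Psi$ is continuous on $[0,\infty)$ and infinitely differentiable on $(0,\infty)$, where
\[
\Psi'\ge\frac12-\frac1e>\frac18 .
\]
\end{prop}

The following is Assumption 3.4 of \cite{BJR} without its requirement that $\KK$ be large.

\begin{assump}\label{ass}
With a further $(\F_t)$-Brownian motion $W^\perp$, independent of $W$,
\begin{align*}
X_t&=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+J^X_t,\\
\sigma_t&=\sigma_0+\int_0^t\tilde a_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+\int_0^t\tilde\eta_s\,dW^\perp_s+J^\sigma_t .
\end{align*}
Here $a,\tilde a,\tilde\sigma,\tilde\eta$ are bounded and progressively measurable, and $J^X,J^\sigma$ are adapted right-continuous step processes with almost surely finitely many jumps. There is a constant $\sigma_->0$ such that $\inf_t\sigma_t\ge\sigma_-$ almost surely.
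\end{assump}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, and take \eqref{tuning} with any $\KK>0$.
\begin{enumerate}
\item[(i)] If $X$ is continuous, then $\IVt_n-IV=\OP(n^{-1/3})$. Jumps of $\sigma$ are allowed.
\item[(ii)] If $\sup_t\sigma_t^2<\tau$ almost surely, then $\IVt_{n,\tau}-IV=\OP(n^{-1/3})$. Jumps of both $X$ and $\sigma$ are allowed.
\end{enumerate}
\end{thm}

The gap $\tau-\sup_t\sigma_t^2$ in (ii) may be random and need not be bounded away from zero. In \cite{BJR}, part (ii) is stated under $\sup_t\sigma_t^2\le\tau$. That version is false, because truncation at the true value biases every block downwards.

\begin{prop}\label{prop:edge}
If \emph{(ii)} is weakened to $\sup_t\sigma_t^2\le\tau$ almost surely, then $\IVt_{n,\tau}-IV=\OP(n^{-1/6})$. This order is attained: for $X=\sqrt\tau\,W$ and any $\KK>0$, the sequence $\sqrt q\,(IV-\IVt_{n,\tau})$ converges in probability to a positive constant.
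\end{prop}

\section{Lower bound for the rate}\label{sec:lower}

In this section $X=\sigma W$ with constant $\sigma$, and $\P_\sigma$ is the law of the data.

\begin{thm}\label{thm:lower}
Let $\sigma_0,\delta>0$ be constants and let $\sigma_1=(\sigma_0^2+\delta n^{-1/3})^{1/2}$. Then
\[
\liminf_{n\to\infty}\ \inf_{\hat v}\ \max_{i=0,1}\ \P_{\sigma_i}\big(|\hat v-\sigma_i^2|\ge\tfrac12\delta n^{-1/3}\big)>0,
\]
where $\hat v$ ranges over all estimators.
\end{thm}

This is Theorem 4.1 of \cite{BJR}, here for every $\delta$. The factor $\frac12$ is missing there and is needed, as the constant estimator $(\sigma_0^2+\sigma_1^2)/2$ shows. The proof in Appendix \ref{app:lower} uses the construction of \cite{BJR}: thin out the points near the boundary and reveal $X$ at the times of the removed points. Only the final computation is shortened.

\section{Discussion}\label{sec:disc}

Three changes account for the shorter proof of Theorem \ref{thm:main}.
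\begin{enumerate}
\item We compare the minima themselves, not their survival functions. Lemma \ref{lem:pair} thereby replaces statements A.1--A.4 of \cite{BJR}, with their time change and tail estimates.
\item We linearise the estimator and the target around the same point, by an inequality valid on the whole half-line. This removes It\^o's formula, Lemma A.5 of \cite{BJR} and the exceptional events. It uses only a mean-square bound on the increments of $\sigma$, which also covers volatility jumps without truncation.
\item We bound $\Psi'$ directly instead of expanding it as $\KK\to\infty$. Appendix \ref{app:psi} takes the place of Proposition A.6 and Lemmas A.8--A.12 of \cite{BJR}.
\end{enumerate}
Beyond basic facts on It\^o integrals and Poisson processes, the proof uses the inequalities of Doob and Burkholder--Davis--Gundy and the Gaussian Poincar\'e inequality. We do not treat the variant for discrete regression data, Corollary 3.6 of \cite{BJR}, in which the moment function depends on $n$.

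\appendix

\section{Proofs for Section \ref{sec:rate}}

We write $\lesssim$ for an inequality up to a deterministic constant that is independent of $n$ and of the time indices, and $\|\cdot\|_2$ for the $L^2(\P)$-norm. Appendix \ref{app:est} uses Proposition \ref{prop:psi}, which is proved independently in Appendix \ref{app:psi}.

\subsection{Analysis of the estimation error}\label{app:est}

We first work in a bounded setting. Let $X$ be given by \eqref{ito} with $\sigma$ adapted and c\`adl\`ag. Suppose that, for a constant $L$ and a deterministic nondecreasing function $A:[0,1]\to\R$,
\begin{equation}\label{bounded}
|a_t|\le L,\qquad L^{-1}\le\sigma_t\le L,\qquad \E[(\sigma_t-\sigma_s)^2]\le A(t)-A(s)\quad(s\le t).
\end{equation}
Put $\psi_t=\Psi(\sigma_t^2)$. Since $x\mapsto\Psi(x^2)$ is Lipschitz on $[L^{-1},L]$,
\begin{equation}\label{psiincr}
\E[(\psi_t-\psi_s)^2]\lesssim A(t)-A(s).
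\end{equation}
Let $\G_k$ be generated by $\F_{t_k}$ and the points $(T_j,\eps_j)$ with $T_j<t_k$, and write $\E_k=\E[\,\cdot\mid\G_k]$.

\begin{lem}\label{lem:pair}
Under \eqref{bounded},
\[
D_k^2=\frac1{2h}\int_{t_{k-1}}^{t_k}\psi_t\,dt+\zeta_k+\beta_k,
\]
where the $\zeta_k$ are $(\G_k)$-martingale differences, $\|\zeta_k\|_2\lesssim1$ and $\sum_k\|\beta_k\|_2^2\lesssim1$.
\end{lem}

\begin{proof}
Write $s=t_{k-1}$. Let $D_k(f)$ be the statistic computed from the points $(T_j,f(T_j)+\eps_j)$. Moving each point by at most $c$ moves each minimum by at most $c$, so
\begin{equation}\label{lip}
|D_k(f)-D_k(\tilde f)|\le2h^{-1/2}\sup_{s\le t\le t_k}|f(t)-\tilde f(t)| .
\end{equation}
We have $D_k=D_k(X-X_s)$, and we set $\bar D_k=D_k(\sigma_s(W-W_s))$. The noise and the increments of $W$ after time $s$ are independent of $\G_{k-1}$. Hence $\E_{k-1}[\bar D_k^2]=\psi_s$.

The variable $D_k(0)$ is a difference of two $\mathrm{Exp}(\KK)$ variables and is independent of $\G_{k-1}$. So \eqref{lip} with $\tilde f=0$ and the Burkholder--Davis--Gundy inequality give
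\begin{equation}\label{fourth}
\E_{k-1}[D_k^4+\bar D_k^4]\lesssim1 .
\end{equation}
The paths defining $D_k$ and $\bar D_k$ differ by $\int_s^ta_u\,du+\int_s^t(\sigma_u-\sigma_s)\,dW_u$. So \eqref{lip} and Doob's inequality give
\begin{equation}\label{freeze}
\|D_k-\bar D_k\|_2^2\lesssim h+A(t_k)-A(t_{k-1}).
\end{equation}
The decomposition holds with
\[
\zeta_k=D_k^2-\E_{k-1}[D_k^2],\qquad
\beta_k=\E_{k-1}[D_k^2-\bar D_k^2]+\frac1{2h}\int_s^{t_k}(\psi_s-\psi_t)\,dt .
\]
By \eqref{fourth}, $\|\zeta_k\|_2\lesssim1$. By \eqref{fourth} and the conditional Cauchy--Schwarz inequality, the square of the first term of $\beta_k$ is $\lesssim\E_{k-1}[(D_k-\bar D_k)^2]$. Now \eqref{freeze} and \eqref{psiincr} yield $\|\beta_k\|_2^2\lesssim h+A(t_k)-A(t_{k-1})$. Sum over $k\le(2h)^{-1}$.
\end{proof}

\begin{lem}\label{lem:risk}
Under \eqref{bounded},
\[
\E\big|\IVt_n-IV\big|+\E\int_0^1(\hat\sigma_t^2-\sigma_t^2)^2\,dt\lesssim n^{-1/3}.
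\]
\end{lem}

\begin{proof}
Uniformly in $v\in[L^{-2},L^2]$ and $y\ge0$,
\begin{equation}\label{taylor}
|g(y)-v|\lesssim|y-\Psi(v)|,\qquad
\Big|g(y)-v-\frac{y-\Psi(v)}{\Psi'(v)}\Big|\lesssim(y-\Psi(v))^2 .
\end{equation}
The first bound holds because $\Psi'>1/8$. The second is Taylor's formula when $|y-\Psi(v)|$ is below a small constant, and follows from the first otherwise.

For $t\in I_l$, apply the second bound with $v=\sigma_{s_{l-1}}^2$, once to $y=S_l$ and once to $y=\psi_t$, and subtract. With $w_l=1/\Psi'(\sigma_{s_{l-1}}^2)\in(0,8)$ this gives
\[
\big|\hat\sigma_t^2-\sigma_t^2-w_l(S_l-\psi_t)\big|\lesssim Q_t:=(S_l-\psi_{s_{l-1}})^2+(\psi_t-\psi_{s_{l-1}})^2 .
\]
The first bound, with $v=\sigma_t^2$ and $y=S_l$, gives $(\hat\sigma_t^2-\sigma_t^2)^2\lesssim Q_t$. It remains to bound the integrals of the linear term and of $Q_t$.

By Lemma \ref{lem:pair}, the linear term integrates to
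\[
\sum_lw_l\int_{I_l}(S_l-\psi_t)\,dt=2h\sum_l\sum_{k\in\mathcal I_l}w_l(\zeta_k+\beta_k).
\]
For $k\in\mathcal I_l$ the weight $w_l$ is $\G_{k-1}$-measurable, so the terms $w_l\zeta_k$ are orthogonal. There are $(2h)^{-1}$ indices $k$. The $L^1$-norm of the last display is therefore
\[
\lesssim h\Big(\sum_k\|\zeta_k\|_2^2\Big)^{1/2}+h\sum_k\|\beta_k\|_2\lesssim h^{1/2}.
\]
Lemma \ref{lem:pair} also gives
\[
S_l-\psi_{s_{l-1}}=\frac1q\sum_{k\in\mathcal I_l}(\zeta_k+\beta_k)+\frac1\Delta\int_{I_l}(\psi_t-\psi_{s_{l-1}})\,dt .
\]
By orthogonality, Jensen's inequality and \eqref{psiincr},
\[
\E\int_0^1Q_t\,dt\lesssim\Delta\sum_l\Big(\frac1q+\frac1q\sum_{k\in\mathcal I_l}\|\beta_k\|_2^2+A(s_l)-A(s_{l-1})\Big)\lesssim\frac1q+\Delta .
\]
Each of $h^{1/2}$, $q^{-1}$ and $\Delta$ is of order $n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We reduce to \eqref{bounded}. Let $N_t$ count the jumps of $\sigma$ up to time $t$. For a large integer $L$, let $\theta$ be the time of the $L$th jump, with $\theta=\infty$ if there is none, and put $\sigma^L_t=\sigma_{t\wedge\theta}\wedge L$. With $\sigma^c=\sigma-J^\sigma$ we have, for $s\le t$,
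\[
(\sigma^L_t-\sigma^L_s)^2\le(\sigma^c_{t\wedge\theta}-\sigma^c_{s\wedge\theta})^2+L^2\,(N_t\wedge L-N_s\wedge L).
\]
Indeed, the first term suffices if the stopped process has no jump in $(s,t]$, and the second suffices otherwise. The coefficients of $\sigma^c$ are bounded, so $\sigma^L$ satisfies \eqref{bounded} with $A(t)=Ct+L^2\,\E[N_t\wedge L]$ for some constant $C$.

Lemma \ref{lem:risk} thus applies to the process $X^L$ obtained by putting $\sigma^L$ in \eqref{ito}. On the event $\{N_1<L,\ \sup_t\sigma_t\le L\}$ we have $\sigma^L=\sigma$, and hence $X^L=X$ almost surely by the local property of the It\^o integral. This event does not depend on $n$, and its probability tends to one as $L\to\infty$. Therefore
\begin{equation}\label{both}
\IVt_n-IV=\OP(n^{-1/3}),\qquad\int_0^1(\hat\sigma_t^2-\sigma_t^2)^2\,dt=\OP(n^{-1/3}).
\end{equation}

(ii) Replace $X$ by $X-J^X$ in \eqref{model}, keeping the noise. This leaves $S_l$ unchanged on every block without a jump of $X$. So $\IVt_{n,\tau}$ changes by at most $\tau\Delta$ times the number of jumps, which is $\OP(n^{-1/3})$. We may thus assume that $X$ is continuous.

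Let $\gamma=\tau-\sup_t\sigma_t^2>0$. Whenever $\hat\sigma_t^2>\tau$, the difference $\hat\sigma_t^2-\sigma_t^2$ exceeds both $\hat\sigma_t^2-\tau$ and $\gamma$. Hence
\[
0\le\IVt_n-\IVt_{n,\tau}=\int_0^1(\hat\sigma_t^2-\tau)_+\,dt\le\frac1\gamma\int_0^1(\hat\sigma_t^2-\sigma_t^2)^2\,dt ,
\]
and \eqref{both} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:edge}]
Remove the jumps of $X$ as above. The upper bound then follows from $(\hat\sigma_t^2-\tau)_+\le|\hat\sigma_t^2-\sigma_t^2|$, the Cauchy--Schwarz inequality and \eqref{both}.

For $X=\sqrt\tau\,W$, the $D_k$ are i.i.d.\ with a continuous law that does not depend on $n$ and has a finite fourth moment. The variables $\sqrt q\,(g(S_l)-\tau)_+$ are i.i.d.\ in $l$, and they are bounded in $L^2$ by \eqref{taylor}. By the central limit theorem and the delta method, they converge in law to the positive part of a nondegenerate centred normal variable. Their means therefore converge to some $c>0$. By Chebyshev's inequality, their average $\sqrt q\,(\IVt_n-\IVt_{n,\tau})$ tends to $c$ in probability. Finally, $\sqrt q\,(\IVt_n-IV)\to0$ in probability by \eqref{both}.
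\end{proof}

\subsection{Smoothness and monotonicity of $\Psi$}\label{app:psi}

We use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM} in the following form: if $F:\R^d\to\R$ is $c$-Lipschitz for the Euclidean norm and $G$ is a standard normal vector, then $\Var F(G)\le c^2$. We write $\sd$ for the standard deviation.

\begin{proof}[Proof of Proposition \ref{prop:psi}]
By \eqref{rho}, $|R_\sigma-R_{\sigma'}|\le|\sigma-\sigma'|\,\|B\|_\infty$, so $\Psi$ is continuous. For $\sigma>0$ we have $R_\sigma=\sigma\rho(B,\xi/(\KK\sigma))$, and hence
\begin{equation}\label{laplace}
\E[R_\sigma^p\mid B]=\KK\sigma^{p+1}\int_0^\infty\rho(B,z)^p\,e^{-\KK\sigma z}\,dz,\qquad p=1,2 .
\end{equation}
Since $|\rho(B,z)|\le z+\|B\|_\infty$, these functions of $\sigma$ are smooth, and each derivative is locally bounded by a multiple of $(1+\|B\|_\infty)^p$. So both terms in
\begin{equation}\label{total}
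\tfrac12\Psi(\sigma^2)=\E\big[\Var(R_\sigma\mid B)\big]+\Var\big(\E[R_\sigma\mid B]\big)
\end{equation}
are smooth, and we may differentiate under the expectations.

\emph{The first term is nondecreasing.} Let $\xi'$ be an independent copy of $\xi$, and put $z=\xi/(\KK\sigma)$ and $z'=\xi'/(\KK\sigma)$. The first term equals
\[
\frac1{2\KK^2}\,\E\bigg[(\xi-\xi')^2\Big(\frac{\rho(B,z)-\rho(B,z')}{z-z'}\Big)^2\bigg].
\]
As $\sigma$ grows, $z$ and $z'$ both decrease. Since $\rho(B,\cdot)$ is increasing and concave, the difference quotient is positive and does not decrease.

\emph{The second term has a positive derivative.} For $f\in C[0,1]$ set
\[
U(f)=\E\Big[\rho\Big(f,\frac\xi{\KK\sigma}\Big)\Big],\qquad
V(f)=\E\Big[(1-\xi)\,\rho\Big(f,\frac\xi{\KK\sigma}\Big)\Big],
\]
and abbreviate $U=U(B)$, $V=V(B)$. By \eqref{laplace}, $\E[R_\sigma\mid B]$ equals $\sigma U$ and has derivative $U+V$. Differentiating \eqref{total} and dividing by $\sigma$ gives
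\begin{equation}\label{deriv}
\Psi'(\sigma^2)\ge2\Cov(U,U+V)\ge2\sd(U)\big(\sd(U)-\sd(V)\big).
\end{equation}
It now suffices to show that $\sd(U)\ge1/2$ and $\sd(V)\le1/e$.

The process $\tilde B_t=B_{1-t}-B_1$ is a Brownian motion, and $\rho(\tilde B,z)=\rho(B,z)-B_1$. Thus $B_1=U(B)-U(\tilde B)$, which gives $1\le2\sd(U)$.

Next, $\E[(1-\xi)_+]=\E[(\xi-1)_+]=1/e$. So \eqref{rho} implies
\[
|V(f+u)-V(f)|\le e^{-1}(\max u-\min u).
\]
A polygonal path $u$ with increments $d^{-1/2}x_1,\dots,d^{-1/2}x_d$ satisfies $\max u-\min u\le d^{-1/2}\sum_i|x_i|\le|x|$. Let $B^{(d)}$ be the linear interpolation of $B$ at the points $i/d$. Then $V(B^{(d)})$ is an $e^{-1}$-Lipschitz function of $d$ independent standard normal variables, so $\sd(V(B^{(d)}))\le1/e$. Since $|V(B^{(d)})-V(B)|\le\|B^{(d)}-B\|_\infty\to0$ in $L^2$, we get $\sd(V)\le1/e$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

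Let $b=n^{-1/3}$ and $\varphi(y)=(y_+/b)\wedge1$. Mark each point $(T_j,\eps_j)$ independently as \emph{regular} with probability $\varphi(\eps_j)^2$. The other points form a PPP $\Pi$, independent of $W$ and of the regular points. The times of $\Pi$ form a Poisson process of rate $\nu=\frac23n\lambda b$. Let $M$ be their number.

Let $\bar W$ interpolate $W$ linearly at $0$ and at these times, and stay constant after the last of them. Put $Z=W-\bar W$. Given $\Pi$, the process $Z$ consists of Brownian bridges and a final Brownian piece, and it is independent of $\bar W$. The conditional variance of $Z_t$ is at most the distance from $t$ to the preceding interpolation node. Hence $\E[Z_t^2]\le1/\nu$.

Suppose that we observe
\[
\Pi,\qquad Z,\qquad\sigma\bar W,\qquad\{(T_j,\sigma Z_{T_j}+\eps_j):\ j\text{ regular}\}.
\]
Adding $\sigma\bar W$ to the heights of both point sets recovers the original data, because $Z$ vanishes at the times of $\Pi$. It is therefore enough to prove the bound for these observations. Let $\mathbb Q_0,\mathbb Q_1$ be their laws under $\sigma_0,\sigma_1$, and let $\mathcal A=\int\sqrt{d\mathbb Q_0\,d\mathbb Q_1}$ be the Hellinger affinity.

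The law of $(\Pi,Z)$ does not depend on $\sigma$. Given $(\Pi,Z)$, the third observation amounts to $M$ independent $N(0,\sigma^2)$ variables. The fourth is an independent PPP with intensity $n\lambda\varphi(y-\sigma Z_t)^2$. Put $\eta=\sigma_1-\sigma_0\le\delta n^{-1/3}/(2\sigma_0)$. The two normal laws have affinity
\[
\Big(1+\frac{\eta^2}{2\sigma_0\sigma_1}\Big)^{-1/2}\ge\exp\Big(-\frac{\eta^2}{4\sigma_0^2}\Big).
\]
Two PPPs whose bounded intensities $f_0,f_1$ agree outside a bounded set have affinity $\exp(-\frac12\int(\sqrt{f_0}-\sqrt{f_1})^2)$, as one sees by summing over the number of points in that set. Moreover, for every $c\in\R$,
\[
\int_\R(\varphi(y)-\varphi(y-c))^2\,dy\le c^2\int_\R\varphi'(y)^2\,dy=\frac{c^2}b .
\]
Affinities multiply under independence. Averaging over $(\Pi,Z)$ and using Jensen's inequality, we obtain
\[
\mathcal A\ge\E\exp\Big(-\frac{\eta^2M}{4\sigma_0^2}-\frac{n\lambda\eta^2}{2b}\int_0^1Z_t^2\,dt\Big)
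\ge\exp\Big(-\frac{\eta^2\nu}{4\sigma_0^2}-\frac{n\lambda\eta^2}{2b\nu}\Big)
\ge\exp\Big(-\frac{\delta^2\lambda}{24\sigma_0^4}-\frac{3\delta^2}{16\sigma_0^2}\Big).
\]
The right-hand side does not depend on $n$. For any estimator $\hat v$, the two events $\{|\hat v-\sigma_i^2|\ge\frac12\delta n^{-1/3}\}$ cover the sample space. Their probabilities under the respective $\mathbb Q_i$ therefore sum to at least $\int d\mathbb Q_0\wedge d\mathbb Q_1$, which is at least $\mathcal A^2/2$ by the Cauchy--Schwarz inequality. \qed

\end{document}
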